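# The Exact Limits of Policy-Gradient Transfer under a Shared State Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the policy gradients of a plant and of its simulator can disagree when a Gaussian policy drives both through one measurable state estimator. Wang and Ren recently bounded this disagreement linearly in the noise-weighted model error, without a converse. We characterize, up to closure, the entire set of attainable pairs of gradient vectors, for every model error, discount, horizon and parameter dimension. The pairs are the integrals of one unit-ball-valued function against two explicit Gaussian mixtures on the real line. The characterization gives the exact worst-case discrepancy and the exact gradient-norm threshold above which a simulator gradient must be an ascent direction for the plant. It also lowers the error floor of simulator training. The same method gives the optimal transfer bound for policy changes of finite size. Finally, we show that any return bound valid for all causal controllers implies a gradient bound, which extends gradient transfer to unequal covariances, arbitrary noise laws and non-Gaussian policies.

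## I. Introduction

A policy-gradient method [2], [3] that runs in a simulator is useful only to the extent that the simulator gradient predicts the plant gradient. In output-feedback control, a state estimator stands between the sensors and the policy, and its memory can carry a model error forward indefinitely. A designer who knows the size of the model error therefore needs to know which plant gradients are compatible with a computed simulator gradient. We answer this question exactly.

The effect of model error on returns is bounded by the simulation lemma [4], whose optimal form under total-variation error is given in [5]. Gradient approximations that combine true and modeled quantities in fully observed systems are analyzed in [6], [7]. The error in comparing two policies is bounded through Bellman residuals and occupancy distances in [8]. The closest result is due to Wang and Ren [1, Thm. 1]. For a reward range $R$, a score constant $G$, a discount $\gamma$ and a noise-weighted model error $\kappa$, they prove

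$$
\|\nabla J_M^H-\nabla J_{\widehat M}^H\|\le\frac{RG\kappa}{\sqrt2}\sum_{t=1}^{H-1}\gamma^t\sqrt{t(t+1)}\le\frac{RG\kappa}{\sqrt2\,(1-\gamma)^2}
\tag{1}
$$

for every shared measurable estimator. They give no lower bound, and they list sharper constants, unequal covariances and links to control performance as future work. We are not aware of an earlier converse to (1) or of a description of the attainable gradient pairs.

The obstacle is that feedback makes the policy score and the plant–simulator likelihood ratio dependent. In [1] they are separated by the Cauchy–Schwarz inequality. We instead realize the closed loop so that the policy parameter and the model error act through two *independent* Gaussian sources. The noise splitting used for each source is borrowed from the composition theory of Gaussian differential privacy [9], [10]. The replacement of interacting systems by independent sources also appears in concurrent composition [11].

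This paper makes three contributions. First, we identify the set of attainable gradient pairs and prove the converse. In particular, the best possible replacement for (1) is

$$
\sqrt{\frac2\pi}\,RG\sum_{t=1}^{H-1}\gamma^t\sqrt{t+1}\;\operatorname{erf}\bigl(\kappa\sqrt{t/8}\bigr),
$$

and this bound holds under weaker assumptions on the policy. Second, we derive the optimal ascent threshold, which is nonvacuous at every finite model error, together with guarantees on plant stationarity and plant improvement after training. Third, we reduce gradient transfer to return transfer for arbitrary transition kernels, so that a common Gaussian noise law is no longer needed.

## II. Problem Formulation

### A. Environments and observer

We adopt the model of [1]. The plant $M$ and the simulator $\widehat M$ are indexed by $E$ and evolve as

$$
x_{t+1}=f_E(x_t,u_t)+w_t,\qquad y_{t+1}=h_E(x_{t+1})+v_{t+1}.
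$$

Here $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$, and $u_t$ lies in an open box $\mathcal U\subset\mathbb R^{n_u}$. The noises are $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R_v)$ with $Q,R_v\succ0$. We use Euclidean and spectral norms, and write $\|a\|_W^2=a^\top Wa$.

**Assumption 1 (Environments).** The maps $f_E,h_E$ are Borel. For a Borel gate $D_x\subseteq\mathbb R^{n_x}$,

$$
\|f_M-f_{\widehat M}\|_{Q^{-1}}\le\kappa_f\ \text{ on }D_x\times\mathcal U,\qquad \|h_M-h_{\widehat M}\|_{R_v^{-1}}\le\kappa_h\ \text{ on }D_x .
$$

We set $\kappa^2=\kappa_f^2+\kappa_h^2$.

The observer keeps a memory $m_{t+1}=F(m_t,u_t,y_{t+1})$ in a standard Borel space $\mathcal M$ and outputs $s_t=\chi(m_t)\in\mathbb R^{n_x}$. The Borel maps $F$ and $\chi$ depend neither on $E$ nor on the policy parameter.

### B. Stopping, reward, objective

The state $Z_t=(x_t,m_t)$ starts from a common law on a Borel live set $D\subseteq D_x\times\mathcal M$. On leaving $D$ it moves to an absorbing state $\dagger$, and no observation is drawn when $x_{t+1}\notin D_x$. The resulting transition kernel is $\mathcal K_E$.

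The reward is $r_t=r(x_t,u_t)\in[0,R]$ before absorption and zero afterwards, with $r$ Borel and $R>0$. For $\gamma\in(0,1)$ and $H\in\{1,2,\dots,\infty\}$, let

$$
J_E^H(\theta)=\sum_{t<H}\gamma^t\,\mathbb E_E[r_t],\qquad J_E=J_E^\infty .
$$

The initial state and all noise draws are independent.

### C. Actor

**Assumption 2 (Actor).** The action is $u_t=u_{\max}\odot\tanh z_t$ with $z_t\sim\mathcal N(\mu_\theta(s_t),\Sigma)$ and $\Sigma\succ0$. The mean is Borel in $s$ and $C^1$ in $\theta\in\mathbb R^p$. For some $\Gamma>0$,

$$
\|\Sigma^{-1/2}\nabla_\theta\mu_\theta(s)\|\le\Gamma\quad\text{for all }\theta,s .
$$

After absorption, $s_t=\dagger$ and $\mu_\theta(\dagger)=0$.

The actor of [1, Assumption 2] also has $\Sigma=\operatorname{diag}(\sigma_j^2)$, a bounded mean and bounded continuous second derivatives. Its constant is $G^2=\sum_jB_{1,j}^2/\sigma_j^2$, where $B_{1,j}$ bounds $\|\nabla_\theta\mu_{\theta,j}\|$. Since $G$ bounds a Frobenius norm, $\Gamma=G$ is always admissible. For $\mu_\theta=\tanh\theta$ and $\Sigma=I$, one can take $\Gamma=G/\sqrt{n_u}$.

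The score is $\psi_j=\nabla_\theta\mu_\theta(s_j)^\top\Sigma^{-1}(z_j-\mu_\theta(s_j))$, and $S_t=\sum_{j\le t}\psi_j$. By a *controller* we mean any sequence of Borel kernels that draws $z_j$ given $(s_0,z_0,\dots,s_j)$ and is the same in both environments. A controller can be realized by Borel functions of the readouts and of its own independent noise.

## III. Policy-Gradient Transfer

In this section, we characterize the attainable gradient pairs and draw the consequences.

### A. Differentiating through an independent source

The two lemmas below hold for arbitrary Borel kernels $\mathcal K_E$. The first is the usual score identity, proved under our weaker assumption.

**Lemma 1 (Score identity).** *Under Assumption 2, $J_E^H$ is $C^1$ and*

$$
\nabla\mathbb E_E[r_t]=\mathbb E_E[r_tS_t],\qquad \nabla J_E^H=\sum_{t<H}\gamma^t\,\nabla\mathbb E_E[r_t].
\tag{2}
$$

*Proof.* Fix $\theta_0$. Under $\theta_0$, the variables $\xi_j=\Sigma^{-1/2}(z_j-\mu_{\theta_0}(s_j))$ are independent standard Gaussians. With $a_j=\Sigma^{-1/2}(\mu_\theta-\mu_{\theta_0})(s_j)$, the history $(Z_0,z_0,\dots,Z_t,z_t)$ has likelihood ratio

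$$
\Lambda(\theta)=\exp\sum_{j\le t}\bigl(a_j^\top\xi_j-\|a_j\|^2/2\bigr).
$$

If $\|\theta-\theta_0\|\le1$, then $\|a_j\|\le\Gamma$ and

$$
\|\nabla\Lambda(\theta)\|\le\Gamma\,e^{\Gamma\sum_{j\le t}\|\xi_j\|}\sum_{j\le t}(\|\xi_j\|+\Gamma).
$$

The right side is integrable. Hence $\mathbb E_{\theta_0}[\Lambda(\theta)r_t]$ is $C^1$ near $\theta_0$, which gives the first identity. The scores are martingale differences, so $\mathbb E(e^\top S_t)^2\le(t+1)\Gamma^2$ for every unit vector $e$. Thus $\|\nabla\mathbb E_E[r_t]\|\le R\Gamma\sqrt{t+1}$, and the differentiated series converges uniformly. ∎

For a matrix $A$ with $\|A\|\le1$, define

$$
\Pi(A,\eta,\xi')=A\eta+(I-AA^\top)^{1/2}\xi' .
$$

If $\eta\sim\mathcal N(c,I)$ and $\xi'\sim\mathcal N(0,I)$ are independent, then

$$
\Pi(A,\eta,\xi')\sim\mathcal N(Ac,I).
\tag{3}
$$

Consequently, for any Borel $A(s)$ with $\|A(s)\|\le1$, the actor at $\theta$ can be realized as

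$$
z_j=\mu_\theta(s_j)+\Sigma^{1/2}\,\Pi\bigl(A(s_j),\eta_j,\xi_j'\bigr),
\tag{4}
$$

where all $\eta_j,\xi_j'$ are standard Gaussian, mutually independent, and independent of $Z_0$ and the environment noise.

**Lemma 2 (Actor source).** *Under Assumption 2, use (4) with $A=\Sigma^{-1/2}\nabla_\theta\mu_\theta/\Gamma$, and let $\zeta_t=(t+1)^{-1/2}\sum_{j\le t}\eta_j\sim\mathcal N(0,I_p)$. Then*

$$
\nabla\mathbb E_E[r_t]=\Gamma\sqrt{t+1}\;\mathbb E_E\bigl[(r_t-R/2)\,\zeta_t\bigr].
\tag{5}
$$

*Proof.* Let $\xi_j=\Pi(A(s_j),\eta_j,\xi_j')$, and let $\mathcal G_j$ be generated by $(Z_0,z_0,\dots,Z_j,z_j)$. Given $(Z_0,z_0,\dots,Z_j)$, the pair $(\eta_j,\xi_j)$ is centered Gaussian, with $\operatorname{Cov}(\xi_j)=I$ and $\operatorname{Cov}(\eta_j,\xi_j)=A(s_j)^\top$. Therefore

$$
\mathbb E[\eta_j\mid\mathcal G_j]=A(s_j)^\top\xi_j=\psi_j/\Gamma .
$$

For $t\ge j$, the reward $r_t$ is a function of $(Z_j,z_j)$ and of later noise, and that noise is independent of $(\mathcal G_j,\eta_j)$. Hence $\Gamma\,\mathbb E[r_t\eta_j]=\mathbb E[r_t\psi_j]$. Summing over $j\le t$ and using (2) and $\mathbb E\zeta_t=0$ gives (5). ∎

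Note that (4) remains a controller when $\eta=(\eta_0,\dots,\eta_t)$ is frozen. Let $\Psi_E(\eta)$ be the expectation of $r_t$ under this controller. Then (5) gives

$$
\nabla\mathbb E_M[r_t]-\nabla\mathbb E_{\widehat M}[r_t]=\Gamma\sqrt{t+1}\;\mathbb E\bigl[\zeta_t\,(\Psi_M-\Psi_{\widehat M})(\eta)\bigr].
\tag{6}
$$

### B. From model error to the set of gradient pairs

Put $\varsigma_M=1/2$ and $\varsigma_{\widehat M}=-1/2$. A Gaussian law of variance zero is understood as a point mass. The next lemma is the closed-loop form of Gaussian composition [9], [10]. We prove it because we need the independence from the controller noise.

**Lemma 3 (Model source).** *Under Assumption 1, fix $t$ and a controller realized with noise $U$. The history $(Z_0,z_0,\dots,Z_t,z_t)$ can be realized as a Borel function of independent variables $(L_t,V,U)$, where*

$$
L_t\sim\mathcal N(\varsigma_E\kappa^2t,\ \kappa^2t).
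\tag{7}
$$

*Neither the function nor the law of $(V,U)$ depends on $E$.*

*Proof.* Let $\bar f=(f_M+f_{\widehat M})/2$ and $\bar h=(h_M+h_{\widehat M})/2$. Define the column vectors

$$
A_f=Q^{-1/2}(f_M-f_{\widehat M})/\kappa_f,\qquad A_h=R_v^{-1/2}(h_M-h_{\widehat M})/\kappa_h,
$$

each taken to be zero if its denominator vanishes. Their norms are at most one inside the gate.

For $j<t$, draw independently $\omega_j^f\sim\mathcal N(\varsigma_E\kappa_f,1)$, $\omega_j^h\sim\mathcal N(\varsigma_E\kappa_h,1)$ and standard Gaussian vectors $w_j',v_j'$. At a live step, set

$$
\begin{aligned}
x_{j+1}&=\bar f(x_j,u_j)+Q^{1/2}\,\Pi\bigl(A_f(x_j,u_j),\omega_j^f,w_j'\bigr),\\
y_{j+1}&=\bar h(x_{j+1})+R_v^{1/2}\,\Pi\bigl(A_h(x_{j+1}),\omega_j^h,v_j'\bigr)\quad\text{if }x_{j+1}\in D_x,
\end{aligned}
$$

and apply the observer and the stopping rule. By (3), this realizes $\mathcal K_E$.

The environment now enters only through $\omega=(\omega_j^f,\omega_j^h)_{j<t}\sim\mathcal N(\varsigma_E\mathsf v,I_{2t})$, where $\mathsf v=(\kappa_f,\kappa_h,\dots,\kappa_f,\kappa_h)$ and $\|\mathsf v\|^2=\kappa^2t$. Take $L_t=\mathsf v^\top\omega$. The component of $\omega$ orthogonal to $\mathsf v$ is independent of $L_t$ and has the same law in both environments. Let $V$ consist of this component, $Z_0$ and $(w_j',v_j')_{j<t}$. ∎

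Two Gaussians of identity covariance whose means are a distance $x$ apart have total-variation distance $\operatorname{erf}(x/\sqrt8)$. Lemma 3 therefore gives, for every controller,

$$
|\mathbb E_M[r_t]-\mathbb E_{\widehat M}[r_t]|\le R\operatorname{erf}\bigl(\kappa\sqrt{t/8}\bigr).
\tag{8}
$$

To state the main result, define

$$
c_t=R\Gamma\gamma^t\sqrt{\frac{t+1}{2\pi}},\qquad \mathsf N_t=\mathcal N(-\kappa^2t/2,\ \kappa^2t),\qquad \nu=\sum_{t<H}c_t\mathsf N_t .
$$

The law of $L_t$ is $\mathsf N_t(d\ell)$ in the simulator and $e^\ell\mathsf N_t(d\ell)$ in the plant. With $\mathbb B^p$ the closed unit ball of $\mathbb R^p$, let

$$
\mathcal Z_p=\Bigl\{\Bigl(\int\phi(\ell)e^\ell\,\nu(d\ell),\ \int\phi(\ell)\,\nu(d\ell)\Bigr):\ \phi:\mathbb R\to\mathbb B^p\text{ Borel}\Bigr\},
$$

$$
\delta_b=\int|e^\ell-b|\,\nu(d\ell),\qquad b\ge0 .
$$

The set $\mathcal Z_p$ is convex and symmetric about the origin. It is compact because the admissible $\phi$ form a weakly compact subset of $L^2((1+e^\ell)\nu)$. Since $e^\ell\nu$ is the reflection of $\nu$, replacing $\phi(\ell)$ by $\phi(-\ell)$ shows that $\mathcal Z_p$ is invariant under exchange of its two components.

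**Theorem 1 (Gradient transfer).** *Under Assumptions 1 and 2, for every $\theta$ and $H$,*

$$
\bigl(\nabla J_M^H(\theta),\ \nabla J_{\widehat M}^H(\theta)\bigr)\in\mathcal Z_p .
$$

*Consequently, for every $b\ge0$,*

$$
\|\nabla J_M^H(\theta)-b\,\nabla J_{\widehat M}^H(\theta)\|\le\delta_b,
\tag{9}
$$

*and*

$$
\delta_1=\sqrt{\frac2\pi}\,R\Gamma\sum_{t=1}^{H-1}\gamma^t\sqrt{t+1}\,\operatorname{erf}\bigl(\kappa\sqrt{t/8}\bigr)
\le\frac{R\Gamma\kappa}{\pi}\sum_{t=1}^{H-1}\gamma^t\sqrt{t(t+1)} .
\tag{10}
$$

*Proof.* Realize the actor as in Lemma 2, with $U=(\eta_j,\xi_j')_{j\le t}$, and the environment as in Lemma 3. Then $r_t=\Xi_t(L_t,V,U)$ for one Borel function $\Xi_t$ with values in $[0,R]$. Define

$$
\phi_t(\ell)=\frac{\sqrt{2\pi}}{R}\,\mathbb E\bigl[(\Xi_t(\ell,V,U)-R/2)\,\zeta_t\bigr].
$$

This Borel function does not depend on $E$. For every unit vector $e$,

$$
|e^\top\phi_t(\ell)|\le\tfrac12\sqrt{2\pi}\;\mathbb E|e^\top\zeta_t|=1,
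$$

so $\phi_t$ takes values in $\mathbb B^p$. Since $L_t$ is independent of $(V,U)$, identity (5) reads

$$
\gamma^t\nabla\mathbb E_E[r_t]=c_t\,\mathbb E_E[\phi_t(L_t)].
$$

The densities $q_t=d(c_t\mathsf N_t)/d\nu$ are nonnegative and sum to one $\nu$-almost everywhere. Hence $\phi=\sum_{t<H}q_t\phi_t$ has a version with values in $\mathbb B^p$. Summing over $t$ and using (2) gives

$$
\nabla J_M^H=\int\phi\,e^\ell\,d\nu,\qquad \nabla J_{\widehat M}^H=\int\phi\,d\nu .
$$

The triangle inequality yields (9). Finally, (10) follows from $\int|e^\ell-1|\,d\mathsf N_t=2\operatorname{erf}(\kappa\sqrt{t/8})$ and $\operatorname{erf}x\le2x/\sqrt\pi$. ∎

**Theorem 2 (Converse).** *Fix $p,H,\gamma,R,\Gamma,\kappa_f,\kappa_h$. The closure of the set of gradient pairs of systems satisfying Assumptions 1 and 2 with these constants is exactly $\mathcal Z_p$. In particular, no bound in (9) can be decreased. Over the smaller class of systems in [1], with given $G$, the supremum of the gradient discrepancy equals $\delta_1$ evaluated at $\Gamma=G$.*

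*Proof.* One inclusion follows from Theorem 1 and compactness. For the other, continuous maps into $\mathbb B^p$ are dense among the Borel ones in $L^1((1+e^\ell)\nu)$. It therefore suffices to approximate the pair generated by a continuous $\phi$.

Let $[\,\cdot\,]_N$ denote projection onto the centered ball of radius $N$. Take $n_x=p+1$, $n_y=2$ and $n_u=3p$, with identity covariances, unit action limits, no stopping and $Z_0=0$. Split $z=\operatorname{artanh}u$ into three blocks $z^{(1)},z^{(2)},z^{(3)}\in\mathbb R^p$. The memory is $(W,\widetilde L)\in\mathbb R^p\times\mathbb R$, and $\chi$ is the identity. For $N\ge1$, set

$$
\begin{aligned}
f_E(x,u)&=(\varsigma_E\kappa_f,0,\dots,0),\qquad h_E(x)=(Nx^{(1)},\ \varsigma_E\kappa_h),\\
F\bigl((W,\widetilde L),u,y\bigr)&=\bigl(W+z^{(1)},\ \widetilde L+\kappa_fy^{(1)}/N+\kappa_hy^{(2)}\bigr),\\
\mu_\theta(W,\widetilde L)&=\bigl(\Gamma\tanh\theta,\ N[W]_N,\ N\phi(\widetilde L)\bigr),\\
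r(x,u)&=\tfrac R2\bigl(1+\|q\|\operatorname{sgn}\langle q,\ z^{(1)}+z^{(2)}/N\rangle\bigr),\qquad q=[z^{(3)}/N]_1 .
\end{aligned}
$$

Here $x^{(1)},y^{(1)},y^{(2)}$ are scalar coordinates. Both assumptions hold with the prescribed constants.

Drive all these systems by the same noise and let $N\to\infty$. The variable $W_{t+1}=\sum_{j\le t}z_j^{(1)}$ does not depend on $N$. Almost surely,

$$
\widetilde L_t\to L_t:=\sum_{j=1}^t\bigl(\kappa_fx_j^{(1)}+\kappa_hy_j^{(2)}\bigr),\qquad z_t^{(1)}+z_t^{(2)}/N\to W_{t+1},\qquad [z_t^{(3)}/N]_1\to\phi(L_t).
$$

The variable $L_t$ has the law (7) and is independent of $W_{t+1}$. On the event $\phi(L_t)\neq0$, the inner product $\langle\phi(L_t),W_{t+1}\rangle$ is almost surely nonzero. On its complement, the factor $\|q\|$ tends to zero. Hence, almost surely,

$$
r_t\to\tfrac R2\bigl(1+\|\phi(L_t)\|\operatorname{sgn}\langle\phi(L_t),W_{t+1}\rangle\bigr).
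\tag{11}
$$

At $\theta=0$ we have $S_t=\Gamma W_{t+1}$ and $W_{t+1}\sim\mathcal N(0,(t+1)I)$. For every fixed $q\in\mathbb R^p$,

$$
\mathbb E\bigl[W_{t+1}\|q\|\operatorname{sgn}\langle q,W_{t+1}\rangle\bigr]=\sqrt{2(t+1)/\pi}\;q .
$$

We apply dominated convergence in (2), with the integrable envelope $R\Gamma\sum_t\gamma^t\|W_{t+1}\|$. This gives

$$
\nabla J_E^H(0)\to\sum_{t<H}c_t\,\mathbb E_E[\phi(L_t)],
$$

which is the pair generated by $\phi$. Thus all of $\mathcal Z_p$ is approached. For a unit vector $e$, the point of $\mathcal Z_p$ generated by $\phi(\ell)=\operatorname{sgn}(\exp(\ell)-b)\,e$ gives equality in (9).

For $p=1$, the actor above has a bounded mean and bounded derivatives of all orders. Only its first coordinate depends on $\theta$, so it belongs to the class of [1] with $G=\Gamma$. Appending unused parameters proves the last claim for every $p$. ∎

Note that (10) is smaller than (1) by a factor of at least $\pi G/(\sqrt2\,\Gamma)$, and that it saturates as $\kappa$ grows. For $H=\infty$ and $\gamma\ge1/2$,

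$$
\delta_1\asymp R\Gamma\min\bigl\{\kappa(1-\gamma)^{-2},\ (1-\gamma)^{-3/2}\bigr\},
$$

where the lower estimate keeps the terms with $1\le t(1-\gamma)\le2$. Thus the exponents of (1) and of the model-independent cap $RG(1-\gamma)^{-3/2}$ in [1, Cor. 1] are optimal. The plant in Theorem 2 is memoryless, so plant stability alone cannot improve them: the accumulation takes place in the observer.

Also note that no bound on this class can vanish with the model error uniformly in the noise level. Rescaling $x$ and $y$ in the construction gives covariances $\vartheta I$ and an unweighted error $\kappa\sqrt\vartheta$. If this error is held at any positive value while $\vartheta\to0$, the worst-case discrepancy tends to $2\sum_{1\le t<H}c_t$.

### C. Occupancy and ascent consequences

Let $\varrho(Z,u)=\mathrm{KL}(\mathcal K_M(\cdot\mid Z,u)\,\|\,\mathcal K_{\widehat M}(\cdot\mid Z,u))$. For fixed $\theta$, define

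$$
\bar\varrho_j=\mathbb E_M[\varrho(Z_j,u_j)],\qquad \mathcal E=(1-\gamma)\sum_{j\ge0}\gamma^j\bar\varrho_j .
$$

**Corollary 1 (Occupancy-weighted transfer).** *Under Assumption 2, for arbitrary Borel kernels,*

$$
\|\nabla J_M^H-\nabla J_{\widehat M}^H\|^2\le\frac{R^2\Gamma^2\gamma^2(2-\gamma)}{2(1-\gamma)^4}\,\mathcal E .
$$

*Proof.* Freeze $\eta$. Pinsker's inequality and the chain rule for relative entropy [12] give

$$
(\Psi_M-\Psi_{\widehat M})^2(\eta)\le\tfrac12R^2\sum_{j<t}\mathbb E_M[\varrho(Z_j,u_j)\mid\eta].
$$

Apply Cauchy–Schwarz to (6) in each direction and average over $\eta$. The norm of (6) is then at most $R\Gamma\bigl(\tfrac12(t+1)\sum_{j<t}\bar\varrho_j\bigr)^{1/2}$. As in [1], a second application of Cauchy–Schwarz, over $t\ge1$, finishes the proof, because

$$
\sum_{t\ge1}\gamma^t(t+1)=\frac{\gamma(2-\gamma)}{(1-\gamma)^2},\qquad \sum_{t\ge1}\gamma^t\sum_{j<t}\bar\varrho_j=\frac{\gamma\,\mathcal E}{(1-\gamma)^2}.\qquad∎
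$$

By [1, Lemma 2], the occupancy losses $\mathcal E_f,\mathcal E_h$ defined there satisfy $\mathcal E\le(\mathcal E_f+\mathcal E_h)/2$. The bound above is therefore at most half the occupancy term of [1, Cor. 1].

The free multiplier $b$ in (9) determines the optimal ascent test. Let $\ell_*$ be a median of $\nu$. Then $b_*=e^{\ell_*}>0$ minimizes $\delta_b$, and we write $\delta_*=\delta_{b_*}\le\delta_1$.

**Corollary 2 (Exact ascent threshold).** *Under Assumptions 1 and 2, let $\kappa>0$, $H\ge2$, $g=\nabla J_M^H(\theta)$ and $d=\nabla J_{\widehat M}^H(\theta)$.*

1. *If $\|d\|>\delta_*$, then $\langle g,d\rangle>0$ and $\sin\angle(g,d)\le\delta_*/\|d\|$.*
2. *For every $\delta<\delta_*$, some system with the same constants has $\|d\|>\delta$ and $\langle g,d\rangle<0$.*
3. *We have $0<\delta_*<\delta_0$, and $\delta_0$ is the supremum of $\|d\|$ over such systems.*

*Proof.* Exchange symmetry and (9) give $\|d-b_*g\|\le\delta_*$. Thus $b_*g$ lies in a ball about $d$ whose radius is smaller than $\|d\|$, which proves the first claim.

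Let $\phi_*=\operatorname{sgn}(\ell-\ell_*)$ for $\ell\ne\ell_*$. Because $\ell_*$ is a median, the value $\phi_*(\ell_*)\in[-1,1]$ can be chosen so that $\int\phi_*\,d\nu=0$. Then

$$
\int\phi_*e^\ell\,d\nu=\int\phi_*\,(e^\ell-b_*)\,d\nu=\delta_* .
$$

This number is positive because $\nu$ is not a point mass. It is below $\delta_0=\int e^\ell d\nu$ because $\phi_*<1$ on a set of positive measure. Theorem 2 with $b=0$ and exchange symmetry complete the third claim.

For a unit vector $e$, we have just shown that $(\delta_*e,0)\in\mathcal Z_p$. Symmetry and convexity give $(-s\delta_*e,(1-s)\delta_*e)\in\mathcal Z_p$ for $0<s<1$. Taking $s$ small and applying Theorem 2 proves the second claim. ∎

Note that $\delta_0\le R\Gamma(2\pi)^{-1/2}(1-\gamma)^{-3/2}$ by Cauchy–Schwarz. Hence the ascent test of [1, Cor. 2] with the closed-form radius in (1) can never be met once $\kappa\ge\sqrt{(1-\gamma)/\pi}$. The test above is met by some system at every finite $\kappa$.

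### D. General noise and general actors

We now drop Assumption 1 and allow any two Borel kernels on $D\cup\{\dagger\}$, including deterministic or mutually singular ones. Define the return error

$$
\epsilon_t=\sup_C\bigl|\mathbb E_M^C[r_t]-\mathbb E_{\widehat M}^C[r_t]\bigr|,
$$

where $C$ ranges over controllers. Unlike $\kappa$, this quantity reflects the particular observer and reward.

**Theorem 3 (From returns to gradients).** *Under Assumption 2,*

$$
\|\nabla J_M^H-\nabla J_{\widehat M}^H\|\le\sqrt{\frac2\pi}\;\Gamma\sum_{t<H}\gamma^t\sqrt{t+1}\;\epsilon_t,
\tag{12}
$$

*and the constant $\sqrt{2/\pi}$ is optimal.*

*More generally, let $\pi_\theta(z\mid s)$ be any actor whose score $\psi=\nabla_\theta\log\pi_\theta$ satisfies (2), $\mathbb E[\psi\mid s]=0$ and $\mathbb E[\psi\psi^\top\mid s]\preceq\Gamma^2I$. Then (12) holds with $1$ in place of $\sqrt{2/\pi}$.*

*Proof.* In (6), $|\Psi_M-\Psi_{\widehat M}|\le\epsilon_t$ pointwise, and $\mathbb E|e^\top\zeta_t|=\sqrt{2/\pi}$ for unit $e$. This gives (12). A smaller constant, combined with (8), would contradict Theorem 2.

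For a general actor, fix $t$ and a unit vector $e$, and put $c=\Gamma\sqrt{t+1}$. For $-1\le j\le t$, define

$$
\Lambda_j^\pm=\frac{(e^\top S_j\pm c)^2+c^2-\sum_{i=0}^j\mathbb E[(e^\top\psi_i)^2\mid s_i]}{2c^2},
$$

with $S_{-1}=0$. These functions are nonnegative, depend only on $(s_0,z_0,\dots,s_j,z_j)$, and satisfy

$$
\Lambda_{-1}^\pm=1,\qquad \int\Lambda_j^\pm\,\pi_\theta(dz_j\mid s_j)=\Lambda_{j-1}^\pm .
$$

Hence the kernels $(\Lambda_j^\pm/\Lambda_{j-1}^\pm)\,\pi_\theta(dz_j\mid s_j)$ define controllers $C^\pm$, where $\pi_\theta$ is used if the denominator vanishes. In either environment, the history law under $C^\pm$ has density $\Lambda_t^\pm$ with respect to that under $\pi_\theta$. Since $\Lambda_t^+-\Lambda_t^-=2e^\top S_t/c$, identity (2) gives

$$
e^\top\nabla\mathbb E_E[r_t]=\frac c2\bigl(\mathbb E_E^{C^+}[r_t]-\mathbb E_E^{C^-}[r_t]\bigr).
$$

The values of the right side in the two environments differ by at most $c\,\epsilon_t$. Summing with discounting and maximizing over $e$ completes the proof. ∎

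Note that writing a derivative as a difference of two expectations is the weak-derivative idea, applied to policy gradients in [13]. What matters here is that both expectations come from controllers that do not depend on the environment, with a multiplier of order $\sqrt t$.

**Corollary 3 (Unequal noise laws).** *Under Assumption 2, suppose that the affinity satisfies $\int\sqrt{d\mathcal K_M\,d\mathcal K_{\widehat M}}\ge e^{-\beta}$ at every $(Z,u)$. Then*

$$
\|\nabla J_M^H-\nabla J_{\widehat M}^H\|\le\sqrt{\frac2\pi}\,R\Gamma\sum_{t<H}\gamma^t\sqrt{(t+1)(1-e^{-2\beta t})}\le\frac{2R\Gamma\sqrt{\beta/\pi}}{(1-\gamma)^2}.
$$

*For Gaussian noises with covariances $Q_E,R_{v,E}\succ0$, let $\bar Q,\bar R_v$ be their averages over the two environments, and compute $\kappa$ with these averages. Then one may take*

$$
\beta=\frac{\kappa^2}8+\frac12\log\frac{\det\bar Q}{\sqrt{\det Q_M\det Q_{\widehat M}}}+\frac12\log\frac{\det\bar R_v}{\sqrt{\det R_{v,M}\det R_{v,\widehat M}}}.
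$$

*Proof.* Fix a controller and integrate the affinity of the two history laws backwards in time. A controller step contributes a factor of one, and a transition contributes at least $e^{-\beta}$. The inequality $\mathrm{TV}^2\le1-\text{affinity}^2$ [14] gives $\epsilon_t\le R\sqrt{1-e^{-2\beta t}}$. Apply (12), followed by $1-e^{-2\beta t}\le2\beta(t+1)$.

For Gaussians $\mathcal N(a_1,C_1)$ and $\mathcal N(a_2,C_2)$ with average covariance $\bar C$, the negative logarithm of the affinity is [14]

$$
\tfrac18\|a_1-a_2\|_{\bar C^{-1}}^2+\tfrac12\log\bigl(\det\bar C/\sqrt{\det C_1\det C_2}\bigr).
$$

Apply this first to the observation given $x_{t+1}$, where the affinity is one outside the gate, and then to $x_{t+1}$. The observer and the stopping rule are a common map, which cannot decrease the affinity. ∎

## IV. Finite-Budget Training Guarantees

Take $H=\infty$. Consider $T$ simulator updates $\theta_{k+1}=\theta_k+\alpha\bar g_k$ with $\alpha>0$. The output is $\theta_\iota$, where $\iota$ is independent and uniform on $\{0,\dots,T-1\}$.

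Suppose that $\nabla J_{\widehat M}$ is $L_J$-Lipschitz. Suppose also that, given the past, $\bar g_k$ estimates $\nabla J_{\widehat M}(\theta_k)$ with bias at most $e_K$ in norm and has second moment at most $M_2$. For the $K$-step likelihood-ratio method of [1], these properties are established in [1, Lemmas 1 and 3], with $e_K\to0$ as $K\to\infty$.

**Proposition 1 (Plant stationarity).** *Under Assumptions 1 and 2 and the conditions above, let*

$$
\varepsilon^2=\frac{2R}{(1-\gamma)\alpha T}+L_J\alpha M_2+e_K^2 .
$$

*Then*

$$
\bigl(\mathbb E\|\nabla J_M(\theta_\iota)\|^2\bigr)^{1/2}\le\inf_{b\ge0}\,(b\,\varepsilon+\delta_b).
$$

*Proof.* We use the random-output argument of [15], as in [1]. Smoothness and Young's inequality give

$$
\mathbb E[J_{\widehat M}(\theta_{k+1})-J_{\widehat M}(\theta_k)]\ge\tfrac\alpha2\,\mathbb E\|\nabla J_{\widehat M}(\theta_k)\|^2-\tfrac\alpha2e_K^2-\tfrac12L_J\alpha^2M_2 .
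$$

Summing over $k<T$ and using $0\le J_{\widehat M}\le R/(1-\gamma)$ yields $\mathbb E\|\nabla J_{\widehat M}(\theta_\iota)\|^2\le\varepsilon^2$. The claim follows from (9) and Minkowski's inequality. ∎

Note that $\varepsilon\to0$ when $\alpha\propto T^{-1/2}$ and $T,K\to\infty$. The squared bound then tends to $\delta_*^2$, which is at most $\pi^{-2}$ times the floor $R^2G^2\kappa^2/(1-\gamma)^4$ of [1, Prop. 2]. Since $(\delta_*e,0)\in\mathcal Z_p$, no smaller floor follows from approximate simulator stationarity and Assumptions 1 and 2 alone.

Stationarity does not show that the plant return has increased. The next result compares any two parameters, such as the start and the end of a training run.

**Proposition 2 (Plant improvement).** *Under Assumptions 1 and 2, let $\rho>0$ satisfy $\sup_s\|\mu_{\theta'}(s)-\mu_\theta(s)\|_{\Sigma^{-1}}\le\rho$, and let $\Delta_E=J_E(\theta')-J_E(\theta)$. Then*

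$$
|\Delta_M-\Delta_{\widehat M}|\le2R\sum_{t\ge1}\gamma^t\operatorname{erf}\bigl(\rho\sqrt{(t+1)/8}\bigr)\operatorname{erf}\bigl(\kappa\sqrt{t/8}\bigr).
\tag{13}
$$

*For all $\rho,\kappa,\gamma,R$, the right side cannot be decreased.*

*Proof.* Use (4) with the column vector $A=\Sigma^{-1/2}(\mu_{\theta'}-\mu_\theta)/\rho$, and define $\Psi_E$ as before for this choice of $A$. By (3), drawing $\eta$ from $P_0=\mathcal N(0,I_{t+1})$ realizes $\theta$. Drawing it from $P_1=\mathcal N(\rho\mathbf 1,I_{t+1})$ realizes $\theta'$. The time-$t$ term of $\Delta_M-\Delta_{\widehat M}$ is therefore

$$
\gamma^t\int(\Psi_M-\Psi_{\widehat M})\,d(P_1-P_0).
$$

The integrand is bounded by (8), and $\|P_1-P_0\|_1=2\operatorname{erf}(\rho\sqrt{(t+1)/8})$. This proves (13).

For the converse, take the systems of Theorem 2 with $p=1$, $\Gamma=\rho$ and $\theta'=-\theta=\operatorname{artanh}(1/2)$. The limit (11) holds at every parameter and equals $\frac R2(1+\phi(L_t)\operatorname{sgn}W_{t+1})$. The mean of $\operatorname{sgn}W_{t+1}$ is $\operatorname{erf}(\rho\sqrt{(t+1)/8})$ at $\theta'$ and its negative at $\theta$. For $\phi(\ell)=\tanh(n\ell)$, the mean of $\phi(L_t)$ tends to $2\varsigma_E\operatorname{erf}(\kappa\sqrt{t/8})$ as $n\to\infty$. By independence, letting $N\to\infty$ and then $n\to\infty$ gives equality in the limit. ∎

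Note that any simulated gain larger than the right side of (13) certifies a gain on the plant, with no restriction on the step size. Taking $\rho=\Gamma\|\theta'-\theta\|$ shows that a gain above $\delta_1\|\theta'-\theta\|$ suffices.

## V. Numerical Evaluation

This section evaluates formulas; no simulations are run. For $H=\infty$, put $\lambda=\log(1/\gamma)$, $k=\kappa/\sqrt{8\lambda}$ and

$$
\Theta=\frac{\sqrt2}{\pi\lambda^{3/2}}\Bigl(\arctan k+\frac{k}{1+k^2}\Bigr).
$$

Then

$$
\Theta-\frac{\kappa}{12\pi}\le\frac{\delta_1}{R\Gamma}\le\Theta+\frac{\sqrt2\,\arctan k}{\pi\sqrt\lambda}.
\tag{14}
$$

Indeed, differentiating the series in (10) gives

$$
\partial_\kappa\delta_1=\frac{R\Gamma}\pi\sum_{t\ge1}\sqrt{t(t+1)}\,e^{-st},\qquad s=\lambda+\kappa^2/8 .
$$

We have $t\le\sqrt{t(t+1)}\le t+\frac12$ and $\sum_{t\ge1}e^{-st}\le1/s$. Moreover, $\sum_{t\ge1}te^{-st}=1/(4\sinh^2(s/2))$ lies between $s^{-2}-1/12$ and $s^{-2}$. Integration in $\kappa$ yields (14).

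Table I applies (14) to the scalar system S1 and the nominal pendulum simulator P1 of [1]. Both have $\gamma=0.95$, $R=1$ and $G=1.5/0.35$, and we take $\Gamma=G$.

**Table I.** Bounds on the gradient discrepancy. Intervals are rounded outward.

| Case | $\kappa$ | Closed form in (1) | Cap in [1, Cor. 1] | Exact worst case $\delta_1$ |
|---|---|---|---|---|
| S1, error scale 1/32 | 0.046 | 55.8 | 383 | [23.7, 24.4] |
| S1, error scale 1/8 | 0.184 | 223 | 383 | [90.5, 93.0] |
| S1, error scale 1/4 | 0.368 | 446 | 383 | [158, 163] |
| S1, error scale 1 | 1.473 | 1785 | 383 | [253, 264] |
| P1, nominal | 4.743 | 5750 | 383 | [260, 273] |

For one S1 policy at error scale 1, the discrepancy measured in [1] is about $0.68$. By Theorem 2, no bound expressed through $(R,G,\kappa,\gamma)$ alone can be below $253$ in that case. Closing the remaining gap requires information about the particular loop, such as the return errors $\epsilon_t$ of Theorem 3.

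## VI. Conclusion and Future Work

We have determined, up to closure, all pairs of plant and simulator policy gradients that can occur under a shared observer and a given noise-weighted model error. This settles the worst-case discrepancy and the ascent threshold. The same realization of the closed loop has given the optimal bound for finite policy changes and a reduction of gradient transfer to return transfer under arbitrary noise. The extremal systems use large gains and an observer that never forgets. Exact results for observers with limited memory, the optimal occupancy-weighted constant, and the certification of model errors from data remain open.
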